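# The Optimal Dimension Dependence of Bilinear Bandits with Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *bilinear bandit*, the learner picks $x\in\mathcal X\subset\mathbb R^{d_1}$ and $z\in\mathcal Z\subset\mathbb R^{d_2}$ and observes a noisy value of $x^\top\Theta z$, where $\Theta$ is an unknown matrix of low rank. For arbitrary action sets and $d_1=d_2=d$, known results place the minimax regret between $d\sqrt T$ and $d^{3/2}\sqrt T$, even at rank one. We show that the rank-one rate is $d^{5/4}\sqrt T$ up to logarithmic factors. For $d_1\le d_2$ it is $(d_2+d_1^{2/3}d_2^{7/12})\sqrt T$. At every fixed rank, the same dimension dependence is optimal for finding a near-best pair, with no eigengap or conditioning assumption. Our algorithm is a noisy subspace iteration whose iterates are projected onto the symmetric convex hulls of the action sets. Its analysis uses a coordinate system in which the estimation noise can itself be played as an action.

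## 1 Introduction

Bilinear bandits [11] model decisions that pair two objects, such as a drug and a protein. The learner knows two compact sets $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$. It does not know the reward function $f(x,z)=x^\top\Theta z$, where $\mathrm{rank}(\Theta)\le r$. Each round $t=1,\dots,T$ has two steps:

1. **Action:** the learner chooses $(x_t,z_t)\in\mathcal X\times\mathcal Z$.
2. **Feedback:** it observes $f(x_t,z_t)$ plus noise.

The regret is $R_T=T\max f-\sum_t f(x_t,z_t)$.

Suppose for now that $d_1=d_2=d$. Ignoring the matrix structure gives regret $\widetilde O(d^2\sqrt T)$ [1]. Jun et al. [11] obtained $\widetilde O(d^{3/2}\sqrt{rT})$ under conditioning assumptions and conjectured that this rate is optimal. Lu et al. [15] obtained the same rate for general matrix actions. Jang et al. [10] refuted the conjecture by removing the factor $\sqrt r$, and left the optimal rate open. Their bound does not improve when the rank is small.

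Better rates are known for special action sets. These include standard basis vectors [12] and the Euclidean ball, where $d\sqrt T$ is attainable for rank-one quadratic rewards [9, 14]. Huang et al. [9] obtain this rate through the noisy power method [7], which can be run on the ball because every direction is an action. Adversarial rewards on the sphere are treated in [4]. For arbitrary action sets, we know of no earlier improvement on the exponent $3/2$.

### 1.1 Our contributions

Assume $d_1\le d_2$ and write
$$D=d_2+d_1^{2/3}d_2^{7/12}.$$
In the square case $D\asymp d^{5/4}$.

**Improved dimension dependence.** For arbitrary action sets, $\mathrm{poly}(r)\cdot\widetilde O(D^2/\epsilon^2)$ rounds suffice to estimate all rewards to accuracy $\epsilon$ (Theorem 2.2). This is our main result. It makes no assumption on the singular values of $\Theta$.

**Lower bounds.** The factor $D^2$ is necessary, up to a logarithm, already at rank one (Theorem 2.3). The same theorem shows that the regret bound of [10] is nearly optimal at full rank.

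**Application to regret.** We obtain regret $\mathrm{poly}(r)\cdot\widetilde O(\kappa D\sqrt T)$, where $\kappa$ is a condition number that equals one for every nonzero rank-one reward (Theorem 3.1). The minimax regret at rank one is therefore $\widetilde\Theta(D\sqrt T)$.

**Proof techniques.** A power iteration needs to play its current estimate, and a general action set may not allow this. We combine an optimal design with the $\ell$-position from convex geometry [16]. In the resulting coordinates, a noisy estimate always yields a weakly good action, either by decoding it against a small net or by projecting it. Alternating between the two sides amplifies this weak guarantee. At higher rank, a determinant potential reduces the analysis to at most $r$ scalar inequalities.

### 1.2 Setup

We assume that $|f|\le1$ on $\mathcal X\times\mathcal Z$ and that the noise is conditionally centered and $1$-subgaussian. For upper bounds we may assume that both sets span their spaces and that $r\le d_1$, since passing to the spans cannot increase $D$.

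The letters $c,C$ denote positive absolute constants. The letter $L$ denotes a factor bounded by a fixed polynomial in $r$ and the logarithms of $2d_2,1/\epsilon,1/\delta,T$. All three may change from line to line. For a symmetric convex set $K$, let $h_K(\theta)=\max_{x\in K}\langle x,\theta\rangle$, and let $\|\cdot\|_K$ be the norm with unit ball $K$.

**Queries.** Put $K_1=\mathrm{conv}(\pm\mathcal X)$ and $K_2=\mathrm{conv}(\pm\mathcal Z)$. Any $(x,z)\in K_1\times K_2$ can be *queried* in one round. We independently draw signed actions with means $x$ and $z$, play the actions, and multiply the observation by both signs. The result has mean $f(x,z)$ and subgaussian variance proxy $2$.

**Designs.** We use volumetric spanners [8]. For a compact spanning set in $\mathbb R^d$ with symmetric hull $K$, choose $a_1,\dots,a_{2d}$ in the set to maximize $\det V$, where $V=\sum_i a_ia_i^\top$. Some $i$ has $a_i^\top V^{-1}a_i\le1/2$. Replacing this $a_i$ by $x$ multiplies the determinant by at least $\frac12(1+x^\top V^{-1}x)$. Maximality and convexity give
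$$x^\top V^{-1}x\le1\quad(x\in K),\qquad h_K(\theta)\le\|V^{1/2}\theta\|_2.\tag{1}$$

Fixing the action on one side leaves a linear reward $\langle\cdot,\theta\rangle$ on the other. The procedure $\mathrm{LS}(n)$ queries each $a_i$ exactly $n$ times and returns the least-squares estimate $\hat\theta=\theta+\xi$. Its error satisfies
$$\mathbb E e^{\langle w,\xi\rangle}\le e^{w^\top V^{-1}w/n}\ \text{ for all }w,\qquad \|V^{1/2}\xi\|_2\le C\sqrt{\frac{d+\log(1/\delta)}{n}},\tag{2}$$
the second bound with probability at least $1-\delta$.

## 2 An improved bound for learning a bilinear reward

Algorithm 1 maintains a left pool of points in $K_1$ and a right pool in $K_2$. We write $X,Z$ for the matrices whose columns are these points, and $A,B$ for their symmetric convex hulls. A *barycentric spanner* [3] of a compact set is a basis of its span, drawn from the set, in which every element has coefficients in $[-1,1]$. A basis of maximal absolute determinant has this property.

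---

**Algorithm 1: Projected subspace iteration**

**Input:** rank bound $r$ and parameters $\epsilon,\delta\in(0,1/2]$. Set $\ell=Cr\log(d_2/\delta)$, $H=C\ell^6$ and $\eta=\epsilon/(8H^2D)$.

**Initialization:** on each side, of dimension $d$, start with the pool $\{\omega_ia_i\}_{i\le2d}$. Here $\omega_i^2=\min\{1,1/(2d\,U_i)\}$ for independent uniform $U_i\in[0,1]$.

**Repeat** $1+\lceil2r\log_2(3\sqrt{\ell d_2})\rceil$ times:

1. Estimate every entry of $F=X^\top\Theta Z$ to accuracy $\eta$. Choose $\hat F$ of rank at most $r$ that is entrywise within $\eta$ of the estimates.
2. For each $\lambda=\eta,2\eta,4\eta,\dots$, up to the first value exceeding $3$, let $\mathcal C_\lambda=\{w:\|w\|_1\le1,\ \|\hat Fw\|_\infty\le\lambda\}$. Choose at most $r$ vectors $w^j\in\mathcal C_\lambda$ whose images form a barycentric spanner of $\hat F\mathcal C_\lambda$.
3. For each chosen $w^j$, fix the right action $Zw^j$ and run Algorithm 2 on $K_1$.
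4. Carry out steps 2 and 3 with the sides exchanged. Then add all returned points to their pools.

**Output:** for all pool points, compute estimates $\hat\theta_j$ of $\Theta z_j$ and $\hat\vartheta_i$ of $\Theta^\top x_i$, with errors at most $D\eta$ in $h_{K_1}$ and $h_{K_2}$ respectively. Return
$$\hat f(x,z)=\sum_i w_i(x)\langle\hat\vartheta_i,z\rangle,\qquad w(x)\in\arg\min_{\|w\|_1\le H}\ \max_j|\langle x-Xw,\hat\theta_j\rangle|.$$

---

The strongest earlier guarantee for arbitrary action sets is the following.

**Theorem 2.1** ([10])**.** *For action sets in the Euclidean unit balls and $\Theta$ of bounded norm, regret $\widetilde O(\sqrt{d_1d_2(d_1+d_2)T})$ is attainable.*

Here $d_1d_2$ is the number of parameters and $d_1+d_2$ reflects the metric entropy of the actions. The same accounting gives $\widetilde O(d_1d_2^2/\epsilon^2)$ rounds for uniform estimation. Neither factor benefits from low rank. The next theorem shows that an adaptive learner does benefit.

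**Theorem 2.2 (Uniform estimation).** *Let $\mathcal X,\mathcal Z$ be arbitrary compact sets and let $\mathrm{rank}(\Theta)\le r$. Algorithm 1 uses at most*
$$L\cdot\frac{d_2^2+d_1^{4/3}d_2^{7/6}}{\epsilon^2}$$
*rounds. With probability at least $1-\delta$, its output satisfies $|\hat f-f|\le\epsilon$ on all of $\mathcal X\times\mathcal Z$.*

**Discussion.** Maximizing $\hat f$ to within $\epsilon$ gives a $3\epsilon$-optimal pair. In the square case with fixed rank, the cost of this task drops from $d^3/\epsilon^2$ to $d^{5/2}/\epsilon^2$. The theorem concerns the number of observations. We do not claim polynomial running time, and we have not optimized the polynomial $L$.

**Example: rank one.** The following informal calculation explains the exponent. Let $f=\epsilon\langle x,u\rangle\langle z,v\rangle$, where both linear factors have maximal absolute value one. Suppose we hold $z$ with $\langle z,v\rangle=\beta$. Ignoring logarithms, Lemma 2.2 below uses $n$ queries to produce $x$ with
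$$|\langle x,u\rangle|\gtrsim\min\{1,n\epsilon^2\beta^2/d^2\}.$$
The initialization supplies $\beta\approx d^{-1/2}$. Alternating the two sides therefore makes progress once $n\epsilon^2\gg d^{5/2}$.

### 2.1 Proof of Theorem 2.2

Let $b=h_K(\theta)$. In the worst case, finding an action of reward comparable to $b$ takes about $d^2/b^2$ queries. At the initial signal level $b\approx\epsilon/\sqrt d$, one such best response already costs $d^3/\epsilon^2$. We need a response that remains useful with far fewer queries. It is based on the following choice of coordinates.

**Lemma 2.1.** *Let $K$ and $V$ be as in (1). After an invertible linear change of coordinates, the following hold.*

1. *$\mathbb E\|V^{-1/2}g\|_K\le1$ for $g\sim N(0,I_d)$.*
2. *For every $k\ge1$ there is $\mathcal N_k\subset K$ with $|\mathcal N_k|\le e^k$ such that each $x\in K$ has some $x'\in\mathcal N_k$ with*
$$\|x-x'\|_2^2\le\rho_k:=Cd\log(2d)/\sqrt k.$$

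By (2), the first property says that suitably rescaled least-squares noise typically lies in $K$. Algorithm 2 works in these coordinates.

---

**Algorithm 2: Weak best response**

**Input:** accuracy $\eta$ and failure probability $\delta'$. Set $n=\lceil C_1\log^2(2d)/(d\eta^2)\rceil$ and $\tau=c_1\sqrt n$.

**Repeat** $\lceil\log(1/\delta')\rceil$ times:

1. Compute $\hat\theta$ by $\mathrm{LS}(n)$.
2. For each power of two $k\in[1,d]$, list a maximizer of $\langle x,\hat\theta\rangle$ over $\mathcal N_k$.
3. List the Euclidean projection of $\tau\hat\theta$ onto $K$.
4. Draw a fresh $g\sim N(0,I_d)$, and list $V^{-1/2}g/20$ if it lies in $K$.

**Output:** all listed points.

---

Define $\psi_d(y)=y+(d^2\eta^2y)^{1/3}$. This function is increasing. It satisfies $\psi_d(ay)\le a\psi_d(y)$ for $a\ge1$, and $\psi_d(\eta)\ge\sqrt d\,\eta$.

**Lemma 2.2.** *Let $b=h_K(\theta)$, and let $y$ be the largest value of $|\langle x,\theta\rangle|$ among the outputs of Algorithm 2. If $b\ge\sqrt d\,\eta$, then with probability at least $1-\delta'$,*
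$$y\ge c\,b\min\{1,b^2/(d\eta)^2\}.$$
*Hence, for any $b$, we have $b\le C\psi_d(y+\eta)$ with probability at least $1-\delta'$.*

The initial weights are a form of precision sampling [2]. They let the pool see every relevant direction while keeping it cheap to measure.

**Lemma 2.3.** *With probability at least $1-\delta/2$, the initial weights satisfy $\sum_i\omega_i^2\le\ell$ on both sides, and for all $z\in\mathbb R^{d_2}$ and $x\in\mathbb R^{d_1}$,*
$$h_{K_1}(\Theta z)\le3\sqrt{\ell d_1}\,h_A(\Theta z),\qquad h_{K_2}(\Theta^\top x)\le3\sqrt{\ell d_2}\,h_B(\Theta^\top x).\tag{3}$$

Pools only grow, so (3) persists. Call a run *good* if the event of Lemma 2.3 holds, every estimate has its stated accuracy, and every call to Algorithm 2 meets the guarantee of Lemma 2.2.

**Lemma 2.4.** *In a good run, the pools at the start of some iteration satisfy, for all $z\in B$ and $x\in A$,*
$$h_{K_1}(\Theta z)\le C\ell^2\psi_{d_1}\big(h_A(\Theta z)+\eta\big),\qquad h_{K_2}(\Theta^\top x)\le C\ell^2\psi_{d_2}\big(h_B(\Theta^\top x)+\eta\big).\tag{4}$$

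The last lemma turns (3) and (4) into an approximation of every action.

**Lemma 2.5.** *Suppose (3) and (4) hold. Every $x\in K_1$ has a proxy $x'\in HA$ with $\max_{z\in K_2}|f(x-x',z)|\le HD\eta$. Every $z\in K_2$ has a proxy $z'\in HB$ with $\max_{x\in K_1}|f(x,z-z')|\le HD\eta$.*

Appendix A proves these five lemmas.

*Proof of Theorem 2.2.* Run every estimate and every call to Algorithm 2 with failure probability $\delta'=(\epsilon\delta/d_2)^C$. Their number is polynomial in $d_2$ and $\log(1/\delta')$. A union bound shows that the run is good with probability at least $1-\delta$. If the weight bound fails, or no matrix $\hat F$ exists, the algorithm halts with an arbitrary output.

*Number of rounds.* There are at most $L$ iterations and $L$ calls to Algorithm 2, and at most $L$ points are added. Since $\eta^{-2}\ge d_2^2$, these calls cost $L/\eta^2$ in total.

Give each added point weight one. Then every pool point has the form $\omega a$, where $a$ can be queried, and the squared weights sum to at most $L$. Estimating $f(\omega a,\omega'a')$ to accuracy $\eta$ takes $\lceil C\omega^2\omega'^2\log(1/\delta')/\eta^2\rceil$ queries of $(a,a')$. Each table $F$ therefore costs at most $L(\eta^{-2}+d_1d_2)$.

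In the output step, (1) and (2) show that $\mathrm{LS}(\lceil L\omega^2/(d\eta^2)\rceil)$ gives error at most $d\eta\le D\eta$ for a pool point of weight $\omega$. Here $d$ is the dimension of the opposite side. This step also costs at most $L(\eta^{-2}+d_1d_2)$. The total is $L/\eta^2\le LD^2/\epsilon^2$.

*Accuracy.* Put $e=D\eta$. By Lemmas 2.4 and 2.5, proxies exist at some iteration, and hence also for the final pools.

Fix $x\in\mathcal X$ and let $\bar x=x-Xw(x)\in(1+H)K_1$. The coefficients of the proxy of $x$ are feasible for the problem defining $w(x)$, with objective at most $He+(1+H)e$. Therefore
$$\max_j|f(\bar x,z_j)|\le He+2(1+H)e\le5He.$$
For $z\in\mathcal Z$ with proxy $z'\in HB$, it follows that
$$|f(\bar x,z)|\le|f(\bar x,z')|+|f(\bar x,z-z')|\le5H^2e+(1+H)He\le7H^2e.$$
Finally, $|\hat f(x,z)-f(Xw(x),z)|\le He$. The total error is at most $8H^2e=\epsilon$. ∎

### 2.2 Lower bounds

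The dimension dependence of Theorem 2.2 cannot be improved.

**Theorem 2.3.** *Let $1\le r\le d_1\le d_2$ with $d_2\ge C$, and put*
$$N=c\left(rd_2^2+\frac{d_1^{4/3}d_2^{7/6}}{\sqrt{\log d_2}}\right).$$
*There are finite action sets for which the following hold under standard Gaussian noise.*

1. *For every $T\ge16N$ and every algorithm, some $\Theta$ of rank at most $r$ with $|f|\le1$ gives $R_T\ge\frac3{16}\sqrt{NT}$ with probability at least $3/4$.*
2. *For $\epsilon\le c$, an algorithm that returns an $\epsilon$-optimal pair with probability at least $1/2$ for every such $\Theta$ needs $\Omega(N/\epsilon^2)$ rounds.*

For $T\ge16rN$, the instances can be rescaled so that all actions have norm at most one and $\|\Theta\|_F\le1$. Taking $r=d_1$ thus matches Theorem 2.1 up to logarithmic factors.

The hard instances use random codes as action sets and plant a codeword in $\Theta$. We show that the learner behaves almost as if this codeword were a fresh Gaussian vector, and that in the Gaussian model it collects little reward. The proof is in Appendix B.

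## 3 Application to regret minimization

### 3.1 The model

Let $\mu=\max|f|$, and define
$$\sigma_*=\max\sigma_{\min}\Big(\big(f(x_i,z_j)\big)_{i,j\le r}\Big),\qquad\kappa=\mu/\sigma_*,$$
where the maximum is over $r$-tuples of actions. The condition number $\kappa$ does not depend on coordinates, and $\kappa\ge r^{-1/2}$. For $r=1$ we have $\sigma_*=\mu$. So either $\kappa=1$, or $f$ vanishes and there is no regret.

### 3.2 Algorithm and analysis

Algorithm 3 uses Theorem 2.2 to find well-conditioned tuples. Its last two stages follow the explore-then-refine method of [11].

---

**Algorithm 3: Regret minimization**

1. For $j=1,2,\dots$, run Algorithm 1 with $\epsilon_j=2^{-j}$ and $\delta=T^{-3}$, padding the run to at least $4^j$ rounds. Stop when some $r$-tuples $X_0,Z_0$ of actions satisfy $\sigma_{\min}(\hat f(X_0,Z_0))\ge2r\epsilon_j$. Set $s=r\epsilon_j$.
2. Estimate each column of $W_1=\Theta Z_0$ and $W_2=\Theta^\top X_0$ by $\mathrm{LS}(\lceil\sqrt T/s\rceil)$. Call the estimates $\hat W_1,\hat W_2$.
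3. Run the linear bandit algorithm OFUL [1] with the features in (5).

The algorithm ends whenever round $T$ is reached.

---

**Theorem 3.1.** *Suppose $\mathrm{rank}(\Theta)\le r$ and $\sigma_*>0$. For $T\ge2$, Algorithm 3 satisfies $\mathbb ER_T\le L\kappa D\sqrt T$. It does not need to know $\kappa$.*

*Proof.* At most $O(\log T)$ runs of Algorithm 1 are started. The guarantees used below therefore hold together with probability $1-O(1/T)$, and their failure adds $O(1)$ to the expected regret.

*Stage 1.* An entrywise error of $\epsilon_j$ changes the singular values of an $r\times r$ matrix by at most $r\epsilon_j$. The stage therefore stops no later than the first $j$ with $3r\epsilon_j\le\sigma_*$. When it stops, $F_0=X_0^\top\Theta Z_0$ satisfies
$$\sigma_{\min}(F_0)\ge s\ge\sigma_*/6.$$
The stage has regret at most $2\mu\min\{T,LD^2/\sigma_*^2\}\le L\kappa D\sqrt T$.

*Stage 2.* Its regret is at most $L\mu d_2(\sqrt T/s+1)\le L\kappa d_2\sqrt T$.

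Use coordinates in which both design matrices $V$ are the identity. Then all actions have norm at most one. Also $\|\Theta\|_F^2$ is the sum of $f^2$ over the $4d_1d_2$ pairs of design points, so $\|\Theta\|_F\le2d_2$.

Let $\Pi_i$ be the orthogonal projection onto the column space of $\hat W_i$. Define $\mathcal P^\perp M=(I-\Pi_1)M(I-\Pi_2)$ and $\mathcal PM=M-\mathcal P^\perp M$. Since $\Theta$ has rank $r$, we have $\Theta=W_1F_0^{-1}W_2^\top$. By (2),
$$\|\mathcal P^\perp\Theta\|_F\le\frac{\|W_1-\hat W_1\|_F\,\|W_2-\hat W_2\|_F}{s}\le\frac{Ld_2}{\sqrt T}.$$

*Stage 3.* The reward is linear in the features
$$\varphi(x,z)=\Big(2d_2\,\mathcal P(xz^\top),\ \sqrt{d_2/T}\,\mathcal P^\perp(xz^\top)\Big).\tag{5}$$
The corresponding parameter has norm at most a known quantity $S\le L\sqrt{d_2}$. The range of $\mathcal P$ has dimension at most $2rd_2$. Fischer's determinant inequality gives, for every sequence of actions,
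$$\log\det\Big(I+\sum_t\varphi_t\varphi_t^\top\Big)\le G:=2rd_2\log(1+4d_2^2T)+d_2.$$
With unit regularization and mean rewards in $[-1,1]$, OFUL has regret
$$O\big(\sqrt{TG}\,(S+\sqrt{G+\log T})\big)$$
with probability at least $1-1/T$ [1, Theorem 2, Lemma 11 and the proof of Theorem 3]. This is at most $Ld_2\sqrt T$. ∎

Theorems 2.3 and 3.1 together determine the rank-one rate.

**Corollary 3.1.** *For $d_2\ge C$ and $T\ge CD^2$, the minimax regret of rank-one bilinear bandits, in the worst case over action sets, is*
$$\widetilde\Theta\Big(\big(d_2+d_1^{2/3}d_2^{7/12}\big)\sqrt T\Big).$$

When $d_1\le d_2^{5/8}$, this is the rate of a single $d_2$-dimensional linear bandit. In that range the unknown left factor costs only logarithmic factors.

## 4 Conclusions and Future Work

We have determined, up to logarithmic factors, the minimax regret of bilinear bandits at rank one and at full rank, and the sample complexity of finding a near-best pair at every fixed rank.

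Several questions remain open. Our regret bound for $r\ge2$ contains $\kappa$, and we do not know whether it can be removed. The exact dependence on intermediate ranks is also undetermined. Finally, our algorithm holds one action fixed while varying the other, so it does not apply to sets of matrix actions without product structure.

## A Proofs of the lemmas in Section 2.1

We use three classical results. In each, $g\sim N(0,I_d)$.

* **The $\ell$-position** ([13]; [16, Chapters 2–3]). Every symmetric convex body $K\subset\mathbb R^d$ admits $\Gamma\succ0$ with $\mathbb E\|\Gamma^{1/2}g\|_K\le1$ and $\mathbb Eh_K(\Gamma^{-1/2}g)\le Cd\log(2d)$.
* **Sudakov's inequality** [17, Section 7.4]. A compact set $S$ contains a Euclidean $\rho$-net whose log-cardinality is at most $C(\mathbb E\max_{x\in S}\langle x,g\rangle/\rho)^2$.
* **Talagrand's comparison inequality** [17, Section 8.6]. If $\mathbb Ee^{\langle w,\xi\rangle}\le e^{w^\top\Sigma w/2}$ for all $w$, then $\mathbb E\|\xi\|\le C\,\mathbb E\|\Sigma^{1/2}g\|$ for every norm.

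### Proof of Lemma 2.1

Take $\Gamma$ from the $\ell$-position. A change of coordinates $x\mapsto Sx$ sends $\Gamma$ to $S\Gamma S^\top$ and $V$ to $SVS^\top$. It preserves (1) and both properties of $\Gamma$.

First choose coordinates with $\Gamma=I$, and then apply $S=V^{-1/4}$. In the resulting coordinates $\Gamma=V^{-1}$, which proves the first claim.

Apply Sudakov's inequality to $V^{1/2}K=\Gamma^{-1/2}K$. It gives $\mathcal N_k\subset K$ of size at most $e^k$ such that every $x\in K$ has $x'\in\mathcal N_k$ with $\|V^{1/2}(x-x')\|_2\le\rho_k/2$. By Cauchy–Schwarz and (1),
$$\|x-x'\|_2^2\le\|V^{1/2}(x-x')\|_2\,\|V^{-1/2}(x-x')\|_2\le\rho_k.\qquad∎$$

### Proof of Lemma 2.2

Assume $b\ge\sqrt d\,\eta$. It suffices to show that each repetition succeeds with conditional probability at least $3/4$. Put
$$s=\min\{1,b^2/(d\eta)^2\},\qquad\zeta=\|V^{-1/2}\theta\|_2.$$
Let $k$ be the largest power of two not exceeding $\min\{d,b^2/(d\eta^2)\}$. Choose $c_1$ small and then $C_1$ large. Then
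$$\frac{\tau b}{\rho_k}\ge\frac{b\sqrt{2k}}{d^{3/2}\eta}\ge\min\Big\{\frac b{d\eta},\frac{b^2}{(d\eta)^2}\Big\}\ge s.\tag{6}$$

Write $\hat\theta=\theta+\xi$ and $x_g=V^{-1/2}g/20$. Each of the following five events has probability at least $0.95$.

* $\max_{x\in\mathcal N_k}|\langle x,\xi\rangle|\le C\sqrt{k/n}\le b/8$, by (1), (2) and a union bound.
* $\tau\xi\in K/2$, by Talagrand's inequality, Lemma 2.1 and Markov's inequality.
* $|\langle\tau\xi,\theta\rangle|\le\zeta$, by (2).
* $x_g\in K$, by Lemma 2.1 and Markov's inequality.
* $|\langle x_g,\theta\rangle|\ge\zeta/400$, because this inner product has law $N(0,\zeta^2/400)$.

Suppose all five hold. Let $x^*\in K$ satisfy $\langle x^*,\theta\rangle=b$, and let $x'$ be its neighbor in $\mathcal N_k$. If $\langle x',\theta\rangle\ge b/2$, the point listed from $\mathcal N_k$ has reward at least $b/4$, and we are done.

Otherwise $w=(x^*-x')/4$ satisfies
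$$w\in K/2,\qquad\langle w,\theta\rangle\ge b/8,\qquad\|w\|_2^2\le\rho_k/16.$$
Write the projection of $\tau\hat\theta$ onto $K$ as $\tau\xi+v$. The vector $v$ minimizes $\|v\|_2^2-2\tau\langle v,\theta\rangle$ over $K-\tau\xi$. This set contains $K/2$, and hence $sw$. Comparing $v$ with $sw$ and using (6),
$$\langle v,\theta\rangle\ge s\langle w,\theta\rangle-\frac{s^2\|w\|_2^2}{2\tau}\ge\frac{sb}8-\frac{s^2\rho_k}{32\tau}\ge\frac{sb}{16}.$$
If $\zeta\le sb/32$, the projection has reward at least $sb/32$. If $\zeta>sb/32$, then $|\langle x_g,\theta\rangle|\ge sb/12800$. In every case $y\ge csb$.

This inequality rearranges to $b\le C\psi_d(y)$. In the remaining case $b<\sqrt d\,\eta$, we have $b\le\psi_d(\eta)$. ∎

### Proof of Lemma 2.3

We treat the left side and put $m=2d_1$. The variables $\omega_i^2\in[0,1]$ are independent, and their sum has mean $1+\log m$. A Chernoff bound gives $\sum_i\omega_i^2\le\ell$ with probability at least $1-\delta/8$.

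Fix a unit vector $y\in\mathbb R^m$. The coordinates with $y_i^2\ge1/(2m)$ carry at least half of its squared norm. If one of them has $U_i\le\ell y_i^2$, then $\omega_i^2y_i^2\ge1/(\ell m)$. Therefore
$$\Pr\Big[\max_i\omega_i|y_i|<(\ell m)^{-1/2}\Big]\le e^{-\ell/2}.$$

The vectors $(\langle a_i,\Theta z\rangle)_{i\le m}$ form a fixed subspace of dimension at most $r$. Its unit sphere has a net of mesh $\frac12(\ell m)^{-1/2}$ and size at most $(1+4\sqrt{\ell m})^r$. The map $y\mapsto\max_i\omega_i|y_i|$ is $1$-Lipschitz. By the choice of $\ell$, with probability at least $1-\delta/8$ every $y$ in the subspace satisfies
$$\|y\|_2\le2\sqrt{\ell m}\,\max_i\omega_i|y_i|.$$
For the vector $y$ associated with $z$, the maximum equals $h_A(\Theta z)$, and $\|y\|_2\ge h_{K_1}(\Theta z)$ by (1). The right side is handled in the same way. ∎

### Proof of Lemma 2.4

This lemma and the next are trivial if $\Theta=0$. Otherwise write $\Theta=M_1M_2^\top$, where both factors have full column rank $r_0\le r$. Define the symmetric convex sets
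$$P=M_1^\top K_1,\qquad P_A=M_1^\top A,\qquad Q=M_2^\top K_2,\qquad Q_B=M_2^\top B$$
in $\mathbb R^{r_0}$. By (3),
$$P_A\subset P\subset3\sqrt{\ell d_1}\,P_A,\qquad Q_B\subset Q\subset3\sqrt{\ell d_2}\,Q_B.\tag{7}$$

Let $A^+,B^+$ denote the hulls at the end of an iteration. Call the iteration *stable* if $P_{A^+}\subset2rP_A$ and $Q_{B^+}\subset2rQ_B$.

Consider the largest absolute determinant of $r_0$ points of $P_A$. A point outside $2rP_A$ has a coefficient of absolute value greater than $2$ in a maximizing basis. Adding such a point therefore doubles this determinant. By (7), this can happen at most $r\log_2(3\sqrt{\ell d_2})$ times on each side. Some iteration is thus stable, and we fix one.

Let $z=Zw\in B$ with $\|w\|_1\le1$, and put $h=h_A(\Theta z)=\|Fw\|_\infty$. The entries of $\hat F-F$ are at most $2\eta$ in absolute value. So $w\in\mathcal C_\lambda$ for some level $\lambda\le2h+4\eta$. Using the spanner at this level, write
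$$w=\sum_j\alpha_jw^j+w^0,\qquad|\alpha_j|\le1,\qquad\hat Fw^0=0,\qquad\|w^0\|_1\le r+1.$$

Stability gives $h_{A^+}(\Theta Zw^j)\le2r\|Fw^j\|_\infty\le2r(\lambda+2\eta)$. The outputs of Algorithm 2 belong to $A^+$, so Lemma 2.2 gives
$$h_{K_1}(\Theta Zw^j)\le Cr\,\psi_{d_1}(h+\eta).$$
For the remainder we have $\|Fw^0\|_\infty\le2(r+1)\eta$. Then (3) gives
$$h_{K_1}(\Theta Zw^0)\le6(r+1)\sqrt{\ell d_1}\,\eta\le C\ell^{3/2}\psi_{d_1}(\eta).$$
Summing these bounds and using $r\le\ell$ proves the first half of (4). The second half is symmetric. ∎

### Proof of Lemma 2.5

Keep the notation of the preceding proof. John's theorem gives invertible matrices $S_1,S_2$ with
$$S_1\mathbb B\subset P_A\subset\sqrt r\,S_1\mathbb B,\qquad S_2\mathbb B\subset Q_B\subset\sqrt r\,S_2\mathbb B,$$
where $\mathbb B$ is the Euclidean unit ball. Apply $S_1$ and $S_2$ to the left and right singular vectors of $S_1^\top S_2$. This produces bases $p_i\in P_A$ and $q_i\in Q_B$, and numbers $\sigma_i>0$, such that
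$$\langle p_i,q_j\rangle=\sigma_i\mathbf 1_{i=j},\qquad h_{P_A}(q_i)\le\sqrt r\,\sigma_i,\qquad h_{Q_B}(p_i)\le\sqrt r\,\sigma_i.$$
Put $\alpha_i=h_P(q_i)$, $\beta_i=h_Q(p_i)$ and $J=C\ell^{5/2}$. By (7) and (4),
$$\alpha_i\le J\min\{\sqrt{d_1}\,\sigma_i,\ \psi_{d_1}(\sigma_i+\eta)\},\qquad\beta_i\le J\min\{\sqrt{d_2}\,\sigma_i,\ \psi_{d_2}(\sigma_i+\eta)\}.\tag{8}$$

Call $i$ *heavy* if $\sigma_i\ge d_2\eta$. For heavy $i$, (8) gives $\alpha_i,\beta_i\le4J\sigma_i$. We claim that every other index satisfies
$$\alpha_i\beta_i/\sigma_i\le CJ^2D\eta.\tag{9}$$

If $\sigma_i\le\eta$, the left side is at most $J^2\sqrt{d_1d_2}\,\eta$, as required.

If $\eta<\sigma_i<d_2\eta$, then $\beta_i\le4J(d_2^2\eta^2\sigma_i)^{1/3}$. We use this bound once directly, and once in a geometric mean with $\beta_i\le J\sqrt{d_2}\,\sigma_i$:
$$\beta_i\le4Jd_2\eta,\qquad\beta_i\le2Jd_2^{7/12}\eta^{1/3}\sigma_i^{2/3}.$$
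Also $\alpha_i/\sigma_i\le2J\big(1+d_1^{2/3}\eta^{2/3}\sigma_i^{-2/3}\big)$. Multiplying the two terms of this sum by the two bounds on $\beta_i$, respectively, proves (9).

Every $p\in P$ has the expansion $p=\sum_i\langle p,q_i\rangle p_i/\sigma_i$. Let $p'$ be the part of this sum over heavy indices. Then $p'\in4rJP_A$, and for every $q\in Q$,
$$|\langle p-p',q\rangle|\le\sum_{i\text{ not heavy}}\frac{\alpha_i\beta_i}{\sigma_i}\le CrJ^2D\eta.$$
Both $4rJ$ and $CrJ^2$ are at most $H$. Take $p=M_1^\top x$ and choose $x'\in HA$ with $M_1^\top x'=p'$. This is the required proxy. The argument for $z$ is symmetric. ∎

## B Proof of Theorem 2.3

Let $\gamma=N(0,I_d/d)$. A *quadric* is a set $\{u:p(u)\ge0\}$, where $p$ is a polynomial of degree at most two. We regard the learner's random seed as part of the transcript.

**Lemma B.1 (Codes).** *Let $d\ge C$ and $C\log d\le\phi\le d/C$. There is a set of $M=\lceil e^\phi\rceil$ codewords in $\mathbb R^d$, with uniform distribution $\nu$, such that:*

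1. *every codeword has squared norm in $[1/2,2]$;*
2. *$|\nu(R)-\gamma(R)|\le e^{-\phi/3}$ for every intersection $R$ of two quadrics;*
3. *every quadric $R$ with $\gamma(R)\le1/M$ contains at most $d^4$ codewords.*

*Proof.* Draw the codewords independently from $\gamma$. The first property fails with probability at most $2Me^{-cd}<0.1$.

Intersections of two quadrics have VC dimension $O(d^2)$. The relative Vapnik–Chervonenkis inequalities [5, Section 5.1] imply that, with probability at least $0.9$, all such sets satisfy
$$|\nu(R)-\gamma(R)|\le C\big(\sqrt{\gamma(R)\,a}+a\big),\qquad a=d^2\log M/M.$$
This gives the second property. It also bounds the count in the third by $Cd^2\log M\le d^4$. ∎

The next lemma replaces a Gaussian parameter by a codeword. Its truncation argument comes from channel resolvability [6]. Uniformity over quadrics allows the learner to depend on the code.

**Lemma B.2 (Transfer).** *Let $u\in\mathbb R^d$ be independent of an auxiliary parameter $\chi$. Suppose the observation in round $t$ is $\langle w_t,u\rangle+o_t$ plus standard Gaussian noise, where $w_t$ and $o_t$ are determined by $\chi$ and the current action. Let $E$ be an event whose section in $u$ is a quadric for each value of $\chi$ and the transcript. If $\sum_t\|w_t\|_2^2\le\phi d/100$ on $E$, then*
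$$\Pr_{u\sim\nu}[E]\ge\Pr_{u\sim\gamma}[E]-0.05.$$

*Proof.* Given $\chi$, let $\mathcal L(u)$ be the density of the transcript relative to its law under pure noise. Put $\bar{\mathcal L}=\int\mathcal L\,d\gamma$ and $\Lambda=e^{\phi/4}$. Since $\log\mathcal L$ is quadratic in $u$, its superlevel sets are quadrics. Integrating Lemma B.1(2) over the levels gives
$$\int\mathbf 1_E\,\mathcal L\,d\nu\ge\int\mathbf 1_E\min\{\mathcal L,\Lambda\bar{\mathcal L}\}\,d\gamma-\Lambda\bar{\mathcal L}e^{-\phi/3}.$$
Averaging over $\chi$ and the pure-noise transcript yields
$$\Pr_\nu[E]\ge\Pr_\gamma[E]-\Pr_\gamma[E,\ \mathcal L>\Lambda\bar{\mathcal L}]-e^{-\phi/12}.\tag{10}$$

Under $\gamma$, the posterior of $u$ given $\chi$ and the first $t$ rounds is $N(m_t,\Sigma_t)$, where
$$\Sigma_t=\Big(dI+\sum_{s\le t}w_sw_s^\top\Big)^{-1}.\tag{11}$$
Stop the experiment just before $\sum_t\|w_t\|_2^2$ would exceed $\phi d/100$. Let $\iota$ be the value of $\log(\mathcal L/\bar{\mathcal L})$ for the stopped transcript. On $E$ the experiment is not stopped early.

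Given $\chi$ and the past, round $t$ contributes
$$\tfrac12\log(1+w_t^\top\Sigma_{t-1}w_t)\le\|w_t\|_2^2/(2d)$$
to $\iota$ in expectation. Hence $\mathbb E\iota\le\phi/200$. Also $\mathbb Ee^{-\iota}\le1$, so the negative part of $\iota$ has mean at most one. Markov's inequality gives $\Pr[\iota>\phi/4]\le0.02+4/\phi$. Since $\phi$ is at least a large constant, (10) proves the lemma. ∎

We now analyze the rank-one Gaussian model.

**Lemma B.3.** *Let $\mathcal X,\mathcal Z$ be codes from Lemma B.1 with parameters $\phi_i\ge\sqrt{d_i\log d_i}$, and put $b_i=700\phi_i^2/d_i^2$. Let $\Theta=\Delta uv^\top$ for independent $u\sim N(0,I/d_1)$ and $v\sim N(0,I/d_2)$. Suppose that*
$$2T\Delta^2b_2\le\phi_1d_1/100,\qquad2T\Delta^2b_1\le\phi_2d_2/100.\tag{12}$$
*Then, for every algorithm, the event*
$$E=\Big\{\sum_{t\le T}\langle x_t,u\rangle^2\le Tb_1,\quad\sum_{t\le T}\langle z_t,v\rangle^2\le Tb_2\Big\}$$
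*has probability at least $0.9$.*

*Proof.* Consider the left side and write $d=d_1$, $\phi=\phi_1$. Let $\mathcal F_t$ be generated by $v$, the seed and the first $t$ rounds. The posterior covariance of $u$ is (11) with $w_t=\Delta\langle z_t,v\rangle x_t$.

The matrices $B_t=I-d\Sigma_t$ are $\mathcal F_{t-1}$-measurable and increase with $t$. They satisfy
$$0\preceq B_t\preceq I,\qquad\mathrm{tr}B_t\le\sum_{s\le t}\|w_s\|_2^2/d.$$
Call a codeword $a$ *exposed* at time $t$ if $a^\top B_ta\ge10\phi/d$.

For any fixed $0\preceq B\preceq I$ with $\mathrm{tr}B\le\phi$, and $g\sim\gamma$,
$$\mathbb Ee^{d\,g^\top Bg/4}=\det(I-B/2)^{-1/2}\le e^{\phi/2}.$$
Thus $\gamma\{g:g^\top Bg\ge10\phi/d\}\le e^{-2\phi}\le1/M$. By Lemma B.1(3), at most $d^4$ codewords are exposed as long as $\mathrm{tr}B_t\le\phi$.

Each of the following three events has probability at least $0.99$.

(a) *For all $t$, every codeword $a$ not exposed at time $t$ has $|\langle a,m_t\rangle|\le7\phi/d$.* The martingale $\langle a,m_t\rangle$ has conditionally Gaussian increments. Its accumulated variance is $a^\top B_ta/d$, which is below $10\phi/d^2$ before exposure. The exponential maximal inequality and a union bound give failure probability at most $2Me^{-49\phi/20}$.

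(b) *Each of the first $d^4$ exposed codewords $a$, with exposure time $t(a)$, satisfies $|\langle a,u-m_{t(a)-1}\rangle|\le5\phi/d$.* Break ties in a fixed order. The event that $a$ is the $j$th exposed codeword and $t(a)=t$ belongs to $\mathcal F_{t-1}$. Conditionally, the inner product is a centered Gaussian of variance at most $2/d$. The failure probability is at most $2d^4e^{-25\phi^2/(4d)}\le2d^{-2}$.

(c) *We have $\sum_{t\le T}\langle x_t,u-m_{t-1}\rangle^2\le200T/d$.* Each term has mean at most $2/d$, so this follows from Markov's inequality.

Assume these events and their three counterparts on the right side. Suppose $E$ fails, and let $t_*$ be the first time at which one of its two partial sums exceeds its bound.

For $t\le t_*$, (12) gives $\mathrm{tr}B_{t-1}\le\phi$. So $x_t$ is either unexposed at time $t-1$ or among the first $d^4$ exposed codewords. In the first case apply (a). In the second, apply (b) together with (a) just before exposure. Either way,
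$$|\langle x_t,u\rangle|\le12\phi/d+|\langle x_t,u-m_{t-1}\rangle|.$$
By (c),
$$\sum_{t\le t_*}\langle x_t,u\rangle^2\le288T\phi^2/d^2+400T/d<Tb_1.$$
The same argument bounds the right sum, which contradicts the definition of $t_*$. ∎

*Proof of Theorem 2.3.* Put $\Delta=\sqrt{N/T}\le1/4$. We construct action sets, independent of $T$, such that every algorithm has an instance with
$$|f|\le4\Delta,\qquad\max f\ge\Delta/4,\qquad\Pr\Big[\sum_tf(x_t,z_t)\le\Delta T/16\Big]\ge3/4.\tag{13}$$
The construction depends on which term of $N$ is larger.

*Case 1: the second term is larger.* Then $d_1\ge d_2^{5/8}$. Take two codes with
$$\phi_1=d_1^{1/3}d_2^{1/6}\sqrt{\log d_2},\qquad\phi_2=\sqrt{d_2\log d_2}.$$
We have $\phi_i\ge\sqrt{d_i\log d_i}$ and $\phi_i/d_i\le d_2^{-1/4}\sqrt{\log d_2}$. For large $d_2$, Lemma B.1 therefore applies and $\sqrt{b_1b_2}\le1/16$. Moreover,
$$\frac{\phi_1d_1}{b_2}=\frac{\phi_2d_2}{b_1}=\frac{d_1^{4/3}d_2^{7/6}}{700\sqrt{\log d_2}},$$
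so (12) holds if the constant in $N$ is small enough.

The event $E$ of Lemma B.3 satisfies the hypotheses of Lemma B.2 in each of $u$ and $v$. Apply that lemma first to $u$ and then to $v$. It follows that $E$ has probability at least $0.8$ when $u$ and $v$ are independent uniform codewords.

For such instances $|f|\le4\Delta$ and $f(u,v)\ge\Delta/4$. On $E$, Cauchy–Schwarz bounds the total reward by $\Delta T\sqrt{b_1b_2}\le\Delta T/16$. Some pair of codewords therefore satisfies (13).

*Case 2: the first term is at least as large.* Let $\mathcal X=\{e_1,\dots,e_r\}$, and let $\mathcal Z$ be a code with $\phi=c_0d_2$ for a small constant $c_0$. Put $\Theta=\Delta\sum_{i\le r}e_iv_i^\top$. Draw an index $I$ uniformly from $\{1,\dots,r\}$, and let $T_I$ count the rounds with $x_t=e_I$. Define
$$E=\Big\{T_I\le100T/r,\quad\sum_tf(x_t,z_t)\le\Delta T/16\Big\}.$$

First let all $v_i$ be independent draws from $\gamma$. Then $I$ is independent of the transcript, so the first condition holds with probability at least $0.99$. All inner products between the $v_i$ and the codewords are at most $1/16$, except with probability $rMe^{-d_2/1024}\le0.01$. Hence $\Pr[E]\ge0.98$.

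Apply Lemma B.2 to $v_I$, with $\chi$ consisting of $I$ and the other rows. On $E$,
$$\sum_t\|w_t\|_2^2\le2\Delta^2T_I\le200N/r\le\phi d_2/100.$$
So $\Pr[E]\ge0.93$ when $v_I$ is a uniform codeword, and in that case $\max f\ge\Delta/2$. With probability at least $0.99$, all other rows also have $\|v_i\|_2^2\le2$, which gives $|f|\le2\Delta$. Some instance therefore satisfies (13).

The first assertion of the theorem is immediate from (13). For the second, take $T=\lfloor N/(16\epsilon)^2\rfloor$, so that $T\ge16N$ and $\epsilon\le\Delta/16$. Suppose an algorithm finds an $\epsilon$-optimal pair within $T/100$ rounds with probability at least $1/2$. Let it play that pair for the remaining rounds. With probability at least $1/2$, its total reward is at least
$$0.99T\cdot\frac{3\Delta}{16}-0.01T\cdot4\Delta>\frac{\Delta T}{16}.$$
This contradicts (13). ∎
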